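# Cap-and-Fine: Competitive Limits of Online Allocation with Non-Convex Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

In cap-and-penalize allocation, a supplier sells a divisible resource online, pays a penalty above a soft cap, and may not exceed a hard cap. For convex penalties, Alaviyar et al. find that deterministic posted prices are optimal even among randomized algorithms. We determine how far this extends to arbitrary nondecreasing penalties, such as lump-sum fines. We assume a positive soft cap, no per-step constraints, and marginal values in $[L,U]$. Let $\Delta=U/L$, and let $k$ be the ratio of the two caps.

(1) Posted prices remain optimal among deterministic algorithms, but the worst-case ratio becomes $(1+o(1))(\ln\Delta+k\ln\min\{k,\Delta\})$ as $\min\{k,\Delta\}\to\infty$. (2) For expected welfare against an oblivious adversary, the worst-case ratio is $\Theta(k+\ln\Delta)$. For a single fine with $L=U$, we find the optimal ratio exactly. (3) For each fixed $\Delta$, some penalties admit a constant ratio, yet every mechanism that posts nondecreasing marginal prices and observes only purchases has ratio $\Omega(k)$.

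## 1 Introduction

Online allocation with production costs asks a supplier to serve arriving agents while paying a cost that depends on its total output. The adversarial theory of this problem is built on convex costs. Convexity ensures that a supplier who prices above marginal cost never runs a deficit.

Regulatory costs need not be convex. Exceeding an allowance may trigger a fixed fine or cancel an exemption. The supplier then loses money on the first units above the allowance, and recovers it only if demand continues. With no other source of welfare, this can rule out any competitive guarantee [Blum et al., 2011].

The Cap-and-Penalize (CNP) model of [Alaviyar et al., 2025] has such a source: the penalty-free region below the soft cap. That work assumes a convex, continuous penalty. Its main conclusion is that, without per-step constraints, neither randomization nor leaving the class of posted price mechanisms (PPMs) improves the ratio. This paper removes convexity and continuity. The soft cap keeps the ratio finite, but both parts of that conclusion fail.

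| Papers | Penalty | Algorithms | Main results |
|---|---|---|---|
| [Alaviyar et al., 2025] | Convex | Randomized | A deterministic PPM is optimal |
| [Sun et al., 2024] | Convex, unit demands | Random static price | At most $1+\ln(k\Delta)$ |
| This paper | Nondecreasing | Deterministic | Worst case $\sim\ln\Delta+k\ln\min\{k,\Delta\}$ |
| This paper | Nondecreasing | Randomized | Worst case $\Theta(k+\ln\Delta)$ |

Table 1: Results without per-step constraints, in our notation.

### 1.1 Main Results, Techniques, and Insights

Under the assumptions of Section 2.4, we prove the following.

- **Deterministic algorithms.** For every penalty, the optimal ratio is characterized by two inequalities on a pricing function (Theorem 1). We determine the worst case over penalties asymptotically, including its leading constant (Theorem 2).
- **Randomized algorithms.** A random static price with a random sales limit is $(k+\ln\Delta)$-competitive for every penalty (Theorem 3). In the worst case, no algorithm improves on this by more than a factor of 6. When $L=U$, we solve the case of a fine plus a linear tax exactly (Theorem 4).
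- **The limits of posted prices.** When $L=U$, there are penalties for which an algorithm is $(1+\varepsilon)$-competitive and every randomized PPM has ratio $\Omega_\varepsilon(k)$ (Theorem 5). A linear gap persists for every fixed $\Delta$, and Theorem 3 shows that it cannot be larger.

The common idea is that welfare earned below the soft cap insures against the penalty. A deterministic algorithm must earn enough to cover the whole fine before it crosses the cap. A randomized algorithm needs to cover only the expected fine. An algorithm that observes demand can also spread its crossings over time, which a PPM facing one large agent cannot do.

### 1.2 Related Work

**Convex costs.** Online allocation with convex production costs was developed in [Blum et al., 2011; Huang and Kim, 2015]. [Tan et al., 2020] obtain optimal pricing functions for bounded values, and [Alaviyar et al., 2025] add the soft cap. [Sang et al., 2026] describe whole families of optimal designs, still under convexity. [Sun et al., 2024] obtain the ratio $1+\ln(\Pi(U)/\Pi(L))$ with a random static price, where $\Pi$ is the conjugate of the cost.

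Our Theorem 1 adapts the structural lemma of Blum et al. and the ascending instances of this literature. Theorem 3 adds an insurance term to the price distribution of Sun et al.

**Non-convex costs.** Economies of scale and increasing returns have been studied under stochastic arrivals [Blum et al., 2015; Sun and Lin, 2026]. We know of no earlier tight bounds for general nondecreasing penalties under adversarial arrivals. The exponential crossing distribution in Theorem 4 resembles the one for randomized ski rental [Karlin et al., 1994].

## 2 Problem Statement

### 2.1 The Model

Scale quantities so that $C_{\rm soft}=1$ and $C_{\rm hard}=k>1$. Agent $n$ has a demand $d_n$ and a valuation $g_n:[0,d_n]\to\mathbb R_+$. On arrival it irrevocably receives $z_n\in[0,d_n]$. The utilization $y=\sum_n z_n$ may not exceed $k$. The welfare is
$$\sum_n g_n(z_n)-R(y).$$
The supplier knows $R$, $k$, $L$ and $U$.

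### 2.2 Illustrating Examples

- **Fine plus tax.** Here $R(y)=F+\sigma(y-1)$ for $y>1$. We call the case $\sigma=0$ a *pure fine*.
- **Loss of an exemption.** All output is taxed once the soft cap is exceeded, so $R(y)=\sigma y$ for $y>1$. This is the case $F=\sigma$.

### 2.3 Competitive Ratios

An algorithm is $\alpha$-competitive if $\mathrm{OPT}\le\alpha\,\mathbb E[\mathrm{ALG}]$ on every fixed instance. Individual runs may have negative welfare.

A *PPM* offers each agent a nondecreasing marginal price curve and a quantity limit. The offer may depend on random bits and earlier purchases, but not on the current agent's valuation or demand. The agent buys the largest utility-maximizing quantity.

Let $\alpha_{\rm det}(R)$, $\alpha_{\rm ppm}(R)$ and $\alpha_{\rm rand}(R)$ be the infimal ratios of deterministic algorithms, randomized PPMs and all randomized algorithms, respectively.

### 2.4 Assumptions

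**Assumption 1 (Valuations).** Each $g_n$ is concave, has slopes in $[L,U]$ with $L>0$, and satisfies $g_n(0)=0$.

**Assumption 2 (Penalty).** The function $R:[0,k]\to\mathbb R_+$ is nondecreasing, left-continuous, and zero on $[0,1]$.

**Remark 1 (Time slots).** A multi-slot agent of [Alaviyar et al., 2025] reduces to $g_n(z)=\max\{v_n(\mathbf x):\mathbf x\in\mathcal X_n,\ \sum_t w_tx^t=z\}$. Assumption 1 holds if the weights are equal or the total-demand bound $D_n$ is slack.

Their mechanism also needs some such condition. Take $U>L$, weights $(1,M)$, a small $D_n$, and $v_n=Ux^1+LMx^2$. At the initial price $L$, the agent uses only the first slot, so the ratio is at least $M/\Delta$.

Define
$$\Pi(p)=\max_{0\le y\le k}\{py-R(y)\},$$
and let $Y(p)$ be the largest maximizer. Since $Y(p)$ is a subgradient of the convex function $\Pi$, it is nondecreasing, and
$$1\le Y(p)\le k,\qquad \Pi(p)=\int_0^pY(t)\,dt,\qquad R(Y(p))=pY(p)-\Pi(p).\tag{1}$$

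We use one known lower bound.

**Fact 1** ([Chakrabarty et al., 2008]; [Sun et al., 2024, Lemma 2]). With capacity $c$, no penalty, and values in $[p,p']$, every randomized algorithm has ratio at least $1+\ln(p'/p)$. The hard instances are batches of linear agents with increasing values, each batch having total demand $c$.

## 3 Optimal Deterministic Mechanisms

### 3.1 PPM-Φ: How It Works

Fix $0\le\beta\le\bar y\le k$. Let $\Phi:[0,\bar y]\to[L,U]$ be nondecreasing and right-continuous, with $\Phi=L$ on $[0,\beta)$ and $\Phi(\bar y)=U$. PPM-Φ charges the marginal price $\Phi(y)$ at utilization $y$ and stops selling at $\bar y$. Its profit is
$$W(y)=\int_0^y\Phi(s)\,ds-R(y).$$
For $\alpha\ge1$, call $\Phi$ *$\alpha$-admissible* if
$$\alpha W(y)\ge\max_{z\le y}\{Lz-R(z)\}\quad\text{for } y<\beta,\tag{2a}$$
$$\alpha W(y)\ge\Pi(\Phi(y))\quad\text{for }\beta\le y\le\bar y.\tag{2b}$$

### 3.2 Optimal Design of Φ

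**Theorem 1 (Deterministic optimality).** *Under Assumptions 1–2, PPM-Φ is $\alpha$-competitive whenever $\Phi$ is $\alpha$-admissible. An $\alpha$-admissible $\Phi$ exists for every $\alpha>\alpha_{\rm det}(R)$. In particular, $\alpha_{\rm rand}\le\alpha_{\rm ppm}\le\alpha_{\rm det}$.*

*Proof.* Let $y$ be the final utilization and $S\ge0$ the agents' total utility. Then $\mathrm{ALG}=S+W(y)$.

If $y<\beta$, every agent bought its whole demand at price $L$. Hence $\mathrm{OPT}\le S+\max_{z\le y}\{Lz-R(z)\}$, and (2a) gives the guarantee.

Otherwise put $p=\Phi(y)$. We claim that agent $n$ has utility at least $g_n(z)-pz$ for every $z$. If $z\le z_n$, it could have bought $z$ for at most $pz$. Beyond $z_n$, its marginal value is at most $p$, either because it chose to stop or because sales ended and $p=U$. This proves the claim. Thus $\mathrm{OPT}\le S+\Pi(p)$, and (2b) gives the guarantee.

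Conversely, take a deterministic $a$-competitive algorithm with $a<\alpha$. Choose $\varepsilon>0$ with $a(1+\varepsilon)<\alpha$, and a grid $L=p_0<\dots<p_m=U$ with $\Pi(p_i)\le(1+\varepsilon)\Pi(p_{i-1})$.

For each $i$ in turn, present linear agents of value $p_i$ with total demand $k$ and individual demands at most $\xi$. Let $u_i$ be the utilization after batch $i$, with $u_{-1}=0$. Set $\beta=u_0$, $\bar y=u_m$, $\Phi=p_i$ on $[u_{i-1},u_i)$, and $\Phi(\bar y)=U$. Whenever the algorithm has utilization $y'$, its welfare is $W(y')$. In particular, $aW(\bar y)\ge\Pi(U)$.

For $y<\bar y$, stop the instance at the first agent that raises the utilization to some $y'>y$. Then $y'\le y+\xi$. Since $R$ is nondecreasing,
$$W(y)\ge W(y')-U\xi\ge\mathrm{OPT}/a-U\xi.$$
If this agent is in batch $0$, then OPT is at least the right side of (2a). If it is in batch $i\ge1$, then $\mathrm{OPT}\ge\Pi(p_{i-1})\ge\Pi(\Phi(y))/(1+\varepsilon)$.

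Condition (2a) is automatic for $y\le1$. In all other cases, the right sides of (2) are at least $L$. So $\Phi$ is $\alpha$-admissible once $\xi$ is small enough. ∎

### 3.3 The Worst-Case Penalty

**Theorem 2 (Deterministic worst case).** *Under Assumptions 1–2 and for $k\ge2$, the pure fine $F=U$ satisfies*
$$\alpha_{\rm det}\ge1+\ln\Delta+(k-1)\ln\min\{k-1,\Delta\}.$$
*Moreover, as $\min\{k,\Delta\}\to\infty$,*
$$\sup_R\alpha_{\rm det}(R)=(1+o(1))\bigl(\ln\Delta+k\ln\min\{k,\Delta\}\bigr).$$

*Proof.* **Lower bound.** Let $\Phi$ be $\alpha$-admissible for this fine. If $\bar y>1$, then $W(y)\le U(y-1)\to0$ as $y\downarrow1$, which contradicts (2). So $\bar y\le1$.

Let $V(p)$ be the revenue from the units priced at most $p$. These units end at a point $y\ge\beta$ with $\Phi(y)\ge p$, so $V(p)\ge\Pi(p)/\alpha$. Integrating the identity $1=\Phi/U+\Phi\int_\Phi^U p^{-2}dp$ over $[0,\bar y]$ gives
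$$1\ge\bar y=\frac{V(U)}U+\int_L^U\frac{V(p)}{p^2}\,dp.$$
Integration by parts now yields $\alpha\ge N(U)$, where
$$N(p)=\frac{\Pi(L)}L+\int_L^p\frac{Y(t)}t\,dt.$$
Here $Y\ge1$ everywhere and $Y(t)=k$ for $t\ge U/(k-1)$. The bound follows from Theorem 1.

**Upper bound.** Let $R$ be arbitrary and let $A\ge k$. Put $u(p)=N(p)/A$, $\beta=u(L)$, $\bar y=u(U)$ and $\Phi(u(p))=p$. Since $\beta\le1$, condition (2a) holds. By (1),
$$W(u(p))=\Pi(p)/A-R(u(p)).$$

If $\Delta\le k$, take $A=k(1+\ln\Delta)$. Then $u\le1$, so $\Phi$ is $A$-admissible.

If $\Delta>k$, put
$$S=\ln\Delta+k\ln k,\qquad M=S\ln k,\qquad A=\ln\Delta+k(1+\ln M).$$
Splitting the integral in $N(p)$ at $p/M$ gives
$$N(p)\le k+Y(p/M)\ln\Delta+k\ln M\le A\,Y(p/M).$$
Thus $u(p)\le Y(t)$, where $t=p/M$. By (1), $R(Y(t))\le tY(t)$, and hence $\Pi(p)\ge(M-1)\,tY(t)$. Therefore
$$W(u(p))\ge\Bigl(\frac1A-\frac1{M-1}\Bigr)\Pi(p).$$
With $x=S/k\ge\ln k$, we have $0\le(A-S)/S\le(1+2\ln x)/x\to0$. Also $A/(M-1)\to0$. So $\Phi$ is $(1+o(1))S$-admissible. ∎

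## 4 Extensions to Randomized Mechanisms

### 4.1 Core Idea: Insuring the Penalty

Let $(p,c)$ denote the PPM that sells at unit price $p$ until utilization reaches $c$. Draw one such PPM with probability proportional to the following weights.

| Offer | Weight |
|---|---|
| $(L,1)$ | $\Pi(L)/L$ |
| $(p,Y(p))$, for $p\in[L,U]$ | $dp/p$ |
| $(p,1)$, for $p\in[L,U]$ | $R(Y(p))\,dp/p^2$ |

The revenue of the third row pays for the penalties of the second.

**Theorem 3 (Randomized upper bound).** *Under Assumptions 1–2, this mechanism has ratio at most $\ln\Delta+\Pi(U)/U\le k+\ln\Delta$.*

*Proof.* By (1), $(\Pi(p)/p)'=R(Y(p))/p^2$ almost everywhere. So the total weight is $\Lambda=\ln\Delta+\Pi(U)/U$.

Let $D(p)$ be the total quantity demanded at price $p$. It is nonincreasing, and constant on $[0,L]$. Offer $(p,c)$ sells $\min\{c,D(p)\}$, and its welfare is at least its profit.

Offer $(p,Y(p))$ pays a penalty only if $D(p)>1$, and then pays at most $R(Y(p))$. In that case offer $(p,1)$ earns $p$, which covers the penalty after weighting. Hence
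$$\Lambda\,\mathbb E[\mathrm{ALG}]\ge\Pi(L)\min\{1,D(L)\}+\int_L^U\min\{Y,D\}\,dp\ge\int_0^U\min\{Y,D\}\,dp.$$
The last step uses $Y\ge1$.

For every $q\in[0,U]$,
$$\mathrm{OPT}\le\Pi(q)+\sum_n\max_z\{g_n(z)-qz\}=\int_0^qY\,dp+\int_q^UD\,dp.$$
Since $Y-D$ is nondecreasing, some $q$ makes the right side equal to $\int_0^U\min\{Y,D\}\,dp$. ∎

### 4.2 Case Study: A Single Fine

**Theorem 4 (Exact ratios).** *Let $L=U=1$, and let $R(y)=F+\sigma(y-1)$ for $y>1$, with $0\le\sigma<1$. Put $G=(1-\sigma)(k-1)$, assume $0<F<G$, and let $\tau=\min\{F,G-F\}$. Then*
$$\alpha_{\rm rand}=1+\tau e^{-\tau/F},\qquad
\alpha_{\rm ppm}=1+\frac{F(G-F)}G,\qquad
\alpha_{\rm det}=\min\Bigl\{1+G-F,\ \frac1{(1-F)^+}\Bigr\}.$$

*Proof.* All the algorithms below fill the soft cap first, so they are optimal when the total demand $d$ is at most 1. For $d\ge1$, define the clock $t=(1-\sigma)(\min\{d,k\}-1)\in[0,G]$. Then $\mathrm{OPT}=1+(t-F)^+$.

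**Randomized upper bound.** Let $a=\tau e^{-\tau/F}$ and $\alpha=1+a$. Draw $T\in[0,\tau]\cup\{\infty\}$ with
$$q(t):=\Pr[T\le t]=\frac a{\alpha F}\,e^{\min\{t,\tau\}/F}.$$
This is valid because $q(\tau)=\tau/(\alpha F)\le1$.

After filling the soft cap, serve exactly the demand that arrives between clock times $T$ and $G$. The expected welfare is at least
$$1+\int_0^tq(s)\,ds-Fq(t)=\frac1\alpha\Bigl(1+\frac\tau F(t-\tau)^+\Bigr).$$
It remains to check that $(\tau/F)(t-\tau)\ge t-F$ on $[F,G]$. The difference of the two sides is nonincreasing and vanishes at $t=G$, so this holds.

**Randomized lower bound.** Present one agent of demand 1, followed by $n$ agents of demand $(k-1)/n$. Each of the latter advances the clock by $\xi=G/n$.

Let $q(t)$ be the probability that utilization exceeds 1 after $\lceil t/\xi\rceil$ of these $n$ agents. An agent adds to the utilization above 1 only if the cap has been crossed once it is served. So an $\alpha$-competitive algorithm satisfies
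$$\alpha\Bigl(1+\xi+\int_0^tq(s)\,ds-Fq(t)\Bigr)\ge1+(t-F)^+\qquad(0<t\le G).$$
Put $Z(t)=\alpha(1+\xi+\int_0^tq)-1$. With left derivatives, the inequality reads
$$Z(t)-FZ'(t)\ge(t-F)^+.$$
Thus $Z(t)e^{-t/F}$ is nonincreasing. Crossing is irrevocable, so $q$ is nondecreasing and $Z$ is convex. Since $\tau+F\le G$,
$$Z(0)e^{\tau/F}\ge Z(\tau)\ge Z(\tau+F)-FZ'(\tau+F)\ge\tau.$$
Letting $n\to\infty$ gives $\alpha-1\ge\tau e^{-\tau/F}$.

**Posted prices.** A single agent of demand $d$ buys $\min\{d,C\}$, where the random variable $C$ does not depend on $d$. Put $q=\Pr[C>1]$. The cases $d\downarrow1$ and $d=k$ give
$$\alpha(1-Fq)\ge1,\qquad\alpha\bigl(1+q(G-F)\bigr)\ge1+G-F.$$
Eliminating $q$ gives $\alpha\ge1+F(G-F)/G$.

To attain this $\alpha$, use offer $(1,k)$ with probability $(G-F)/(\alpha G)$ and offer $(1,1)$ otherwise. Then $\alpha\,\mathbb E[\mathrm{ALG}]\ge1+t(G-F)/G\ge\mathrm{OPT}$.

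**Deterministic algorithms.** By Theorem 1, it suffices to consider offers $(1,c)$. If $c\le1$, the ratio is at least $1+G-F$, with equality at $c=1$. If $c>1$, letting $d\downarrow1$ gives at least $1/(1-F)^+$, with equality at $c=k$. ∎

**Corollary 1 (Lower bound).** *Under Assumptions 1–2, for all $k$ and $\Delta$,*
$$\tfrac16(k+\ln\Delta)\le\sup_R\alpha_{\rm rand}(R)\le k+\ln\Delta.$$

*Proof.* Let $\varphi=(1+\sqrt5)/2$. Take the pure fine $F=L(k-1)/\varphi$ and agents of value $L$. After rescaling, Theorem 4 gives
$$\alpha_{\rm rand}\ge1+\varphi^{-2}e^{-1/\varphi}(k-1)\ge1+0.205(k-1)\ge k/5.$$
For $R=0$, Fact 1 gives $1+\ln\Delta$. Finally, $\max\{k/5,\ln\Delta\}\ge(k+\ln\Delta)/6$. The upper bound is Theorem 3. ∎

**Corollary 2 (Every pure fine).** *Under Assumption 1, a pure fine $F>0$ has $\alpha_{\rm rand}=\Theta(1+\ln\Delta+\Gamma)$, with absolute constants, where $\Gamma=\min\{F/L,\ (k-1-F/U)^+\}$.*

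*Proof.* Theorem 3 gives the upper bound $1+\ln\Delta+(k-1-F/U)^+$.

Alternatively, replace the first row of the table by offer $(L,Y(L))$ with weight 1 and offer $(L,1)$ with weight $R(Y(L))/L$. Their weighted profit is at least $L\min\{Y(L),D(L)\}$, so the same proof applies. The total weight is now at most $1+\ln\Delta+2F/L$.

For the lower bound, if $\Gamma>0$, choose $p\in[L,U]$ with $F/p$ closest to $(k-1)/2$. Apply Theorem 4 to agents of value $p$. The rescaled $\tau$ is at least $\Gamma/2$, so the ratio is at least $1+\Gamma/(2e)$.

Next put $p_c=F/(k-1)$. With values at most $p_c$, crossing the cap gains nothing, so Fact 1 applies with capacity 1. With values at least $2p_c$, a batch of demand $k$ and value $p$ gives $\mathrm{OPT}\ge kp/2$. So Fact 1 applies with capacity $k$, up to a factor of 2. If $\Delta>2$, one of these two ranges has logarithmic length at least $\frac12\ln(\Delta/2)$ within $[L,U]$. ∎

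### 4.3 Posted Prices Can Lose a Linear Factor

Theorem 4 separates PPMs from general algorithms by at most a constant factor. Fines at many scales give the largest possible separation.

**Theorem 5 (Separation).** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Under Assumption 1, for all $k>1$ and $\Delta\ge1$, some penalty satisfying Assumption 2 has*
$$\alpha_{\rm rand}\le(1+\varepsilon)(4\Delta-3)\qquad\text{and}\qquad\alpha_{\rm det}\ge\alpha_{\rm ppm}\ge c_\varepsilon k.$$

*Proof.* **The penalty.** Normalize $L=1$ and put $K=k-1$. Choose $\delta\in(0,1/6)$ with $(1-6\delta)^{-1}\le1+\varepsilon$. Let $m\ge1$ be the least integer with $K16^{-m}\le4$. Define
$$b(x)=\frac{x^2}{4K},\qquad x_j=K4^{-j},\qquad F_j=\delta K8^{-j},$$
$$\psi_j(x)=\Bigl(F_j-\frac{x-x_j}2\Bigr)^+\mathbf 1[x>x_j],$$
and
$$R(1+x)=x-b(x)+\sum_{j=1}^m\psi_j(x)\qquad(0\le x\le K).$$

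Each $\psi_j$ vanishes outside $(x_j,2x_j]$, and these intervals are disjoint. Since $b'\le1/2$, the function $R$ has nonnegative slope between its upward jumps. It is also left-continuous, so Assumption 2 holds.

Selling $1+x$ units of value 1 yields welfare $1+b(x)-\sum_j\psi_j(x)$. Dip $j$ has depth $F_j$ and area $F_j^2=\delta^2x_j^3/K$.

**The algorithm.** Draw $s$ uniformly from $[1-\delta,1]$. When the cumulative demand is $d$, keep the utilization at
$$\min\{d,1\}+st,\qquad\text{where } t=\min\{(d-1)^+,K\}.$$
This can be done online, because the target is nondecreasing and 1-Lipschitz in $d$.

We have $\mathbb E\,b(st)\ge(1-\delta)b(t)$. For $t>0$, the variable $st$ has density $1/(\delta t)$ on its support. Hence
$$\mathbb E\sum_j\psi_j(st)\le\frac1{\delta t}\sum_{x_j<t}\frac{\delta^2x_j^3}K\le\frac{64}{63}\cdot\frac{\delta t^2}K\le5\delta\,b(t).$$
It follows that
$$\mathbb E[y-R(y)]\ge(1-6\delta)\bigl(\min\{d,1\}+b(t)\bigr).$$
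The remaining welfare is $\sum_n(g_n(z_n)-z_n)$. Each of its terms is concave and nondecreasing in $z_n$, and zero at zero.

If $d\le k$, then $z_n\ge(1-\delta)d_n$ for all $n$. The algorithm therefore collects at least a $1-\delta$ fraction of $\sum_n(g_n(d_n)-d_n)$. OPT is at most this sum plus $\min\{d,1\}+b(t)$, so the ratio is at most $1+\varepsilon$.

If $d>k$, then $\mathbb E[\mathrm{ALG}]\ge(1-6\delta)(1+K/4)$, while
$$\mathrm{OPT}\le1+K/4+(\Delta-1)k\le(4\Delta-3)(1+K/4).$$

**The lower bound.** Take a PPM with a finite ratio. Present a single linear agent of value 1 and demand $1+t$. It buys $\min\{1+t,C\}$, where the random variable $C$ does not depend on $t$. Put
$$X=(C-1)^+,\qquad q_j=\Pr[X>x_j],\qquad B_j=1+\mathbb E\,b(\min\{X,x_j\}).$$
The expected welfare must be nonnegative for every $t$. Letting $t\downarrow x_j$ gives $F_jq_j\le B_j$ for $1\le j\le m$. Consequently
$$B_{j-1}\le B_j+q_j\,b(x_{j-1})\le B_j\bigl(1+2^{2-j}/\delta\bigr).$$
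Since $B_m\le2$, we obtain $B_0\le2e^{4/\delta}$.

At $t=K$, the PPM earns at most $B_0$, whereas $\mathrm{OPT}=1+K/4\ge k/4$. So $c_\varepsilon=e^{-4/\delta}/8$ suffices. The bound for deterministic algorithms follows from Theorem 1. ∎

**Remark 2 (Incentives).** The algorithm in Theorem 5 uses demands but ignores valuations. With zero payments it is truthful when, as in [Alaviyar et al., 2025], only valuations are strategic. The gap is therefore a cost of marginal pricing, not of truthfulness.

## 5 Conclusion and Future Work

A positive soft cap makes every nondecreasing penalty competitive, and posted prices remain optimal among deterministic algorithms. Their optimality among all algorithms does not extend beyond the convex case. The worst-case dependence on the cap ratio also rises from logarithmic to at least linear.

Two questions remain open. The first is the leading constant of the randomized worst case, which we determine only within a factor of 6. The second is whether posted menus with minimum order quantities, which Theorem 5 does not cover, can match general algorithms up to a constant factor.

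## References

[Alaviyar et al., 2025] S. Alaviyar, F. Zargari, J. Tyler, Y. R. Li, and X. Tan. Cap-and-penalize: Competitive mechanisms for multi-phase regularized online allocation. 2025.

[Blum et al., 2011] A. Blum, A. Gupta, Y. Mansour, and A. Sharma. Welfare and profit maximization with production costs. *FOCS*, 2011.

[Blum et al., 2015] A. Blum, Y. Mansour, and L. Yang. Online allocation and pricing with economies of scale. *WINE*, 2015.

[Chakrabarty et al., 2008] D. Chakrabarty, Y. Zhou, and R. Lukose. Online knapsack problems. *WINE*, 2008.

[Huang and Kim, 2015] Z. Huang and A. Kim. Welfare maximization with production costs: A primal dual approach. *SODA*, 2015.

[Karlin et al., 1994] A. Karlin, M. Manasse, L. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.

[Sang et al., 2026] H. Sang, B. Sun, and X. Tan. Beyond a single optimal design: A dynamical systems characterization of online allocation with convex costs. arXiv:2609.22651.

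[Sun et al., 2024] B. Sun, H. Nekouyan Jazi, X. Tan, and R. Boutaba. Static pricing for online selection problem and its variants. arXiv:2410.07378.

[Sun and Lin, 2026] S. Sun and Y. Lin. Online stochastic allocation with increasing returns. arXiv:2609.34121.

[Tan et al., 2020] X. Tan, B. Sun, A. Leon-Garcia, Y. Wu, and D. H. K. Tsang. Mechanism design for online resource allocation: A unified approach. *ACM SIGMETRICS*, 2020.
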